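# Worse than the Worst: The Stable Mixtures of Two MaxWeight Schedulers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a single-hop queueing network whose scheduler tosses a coin of bias $p$ in every slot to choose between two MaxWeight rules, each of which is throughput optimal. We ask which values of $p$ are stable. Away from the endpoints, the answer can be any union of open intervals that a program can list, with every other mixture transient. This holds with Bernoulli(1/2) arrivals and with arbitrarily close weights in the two rules. For fluid stability we prove the converse: no other sets occur. It follows that the stability of a given mixture, and the existence of a stabilizing mixture of two given controllers, are undecidable.

## 1 Introduction

A designer who has several good schedulers may prefer combining them to building a new one. Zaki, Mohan, Gopalan and Mannor [15] propose drawing one scheduler in each slot from a softmax distribution, which is tuned by policy gradient. They name MaxWeight and its variants as a natural menu, and they show that a mixture can be stable when its constituents are not.

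We ask the opposite question. If every scheduler on the menu is throughput optimal, which mixtures are stable? One might expect all of them to be, or at least a set described by finitely many inequalities. We show that two MaxWeight rules already produce every set that computability allows for a fluid model. The reason is that a coin toss between the two rules can emulate any dynamical system whose velocity is rational and constant on rational polyhedral cones. We use this to build a network that measures $p$, runs a program on the measurement, and drains or grows according to the outcome.

**Related work.** MaxWeight is throughput optimal in single-hop networks [14], and approximate versions retain a fraction of the capacity [10]. In networks with routing, MaxWeight can be unstable [4], as can a combination of stable protocols run at different nodes [9]. Gamarnik [7] proved that stability is undecidable for generalized priority policies. Gamarnik and Katz [8] did so for deterministic priority networks with some finite buffers. Our networks have no routing, infinite buffers and random arrivals, and both base policies are stable.

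We take from [7] the use of counter machines. Baeumer and Kresin [3] transfer a computation from a fluid model to a stochastic system in their work on Hawkes processes. We also borrow computation by piecewise-constant velocities [2], geometrically shrinking time steps [1], and two registers that update each other in turn [5].

## 2 System Setting

There are $N$ queues and a set $\mathcal A\subseteq\{0,1\}^N$ of schedules, which is closed under taking subsets and contains the unit vectors. Arrivals $A_i(t)$ are independent Bernoulli($\lambda_i$) variables with $0<\lambda_i<1$. If schedule $D(t)$ is used, then
$$Q_i(t+1)=(Q_i(t)-D_i(t))^++A_i(t+1).$$
The network is *subcritical* if $\lambda$ lies in the interior of $\operatorname{conv}\mathcal A$. We write $\|\cdot\|$ for the maximum norm.

**The Base Controllers.** For $m=1,2$, controller $K_m$ has positive weights $w^m$ and picks a schedule in
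$$\mathcal A_m(Q)=\arg\max_{D\in\mathcal A}\sum_i w_i^mQ_iD_i .$$
Ties may be broken by any stationary rule.

**The Mixtures.** In each slot, independently, $\pi_p$ uses $K_1$ with probability $p$ and $K_2$ otherwise. The policies with $0<p<1$ form the softmax class of [15].

We call a policy *stable* if the empty state is positive recurrent, and *transient* if that state is transient. Finiteness of the discounted backlog would not distinguish these cases, because queues grow at most linearly. Under $\pi_p$ the empty state is reachable from every state, so transience means that $\|Q(t)\|\to\infty$ almost surely. Both $K_1$ and $K_2$ are stable on every subcritical network, by the argument of [14] with Lyapunov function $\sum_iw_i^mQ_i^2$.

**The Fluid Model.** For $q\in\mathbb R^N$ and $\eta\ge0$, let $G_p^\eta(q)$ be the convex hull of the vectors
$$\lambda-pD^1-(1-p)D^2,\qquad D^m\in\mathcal A_m(Q),\quad Q\in\mathbb R_+^N,\quad\|Q-q\|\le\eta. \tag{1}$$
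An *$\eta$-trajectory* is a Lipschitz path with $\dot q\in G_p^\eta(q)$ almost everywhere. The $0$-trajectories are the usual fluid solutions. The mixture is *fluid stable* if, for some $T$, every $0$-trajectory vanishes at all times $t\ge T\|q(0)\|$. Fluid stability implies stability (Appendix C).

## 3 Stability of Mixtures

Fix rationals $\delta\in(0,\frac12)$ and $w>1$, and let $I=[\delta,1-\delta]$. A set $U\subseteq I$ is *effectively open* if some program lists open intervals with rational endpoints whose union meets $I$ exactly in $U$. The list may be empty, finite or infinite.

**Theorem 1 (Characterization).** *For $U\subseteq I$, the following are equivalent.*

*(a) $U$ is effectively open.*

*(b) For some network with rational rates and weights, $U=\{p\in I:\pi_p\text{ is fluid stable}\}$.*

*(c) There is a subcritical network with all $\lambda_i=\frac12$, $w^1\in\{1,w\}^N$ and $w^2=\mathbf 1$, on which $\pi_p$ is fluid stable for every $p\in U$ and transient for every $p\in I\setminus U$.*

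*The network in (c) can be computed from a program that lists the intervals of $U$.*

The margin $\delta$ cannot be removed. If $\lambda/\max(p,1-p)$ is still subcritical, the Lyapunov function of the more frequent rule proves stability. Thus on any subcritical network, all $p$ close enough to $0$ or $1$ are stable.

The main implication, from (a) to (c), rests on the two propositions below. They and the theorem are proved in the appendices.

### 3.1 Emulating Switching Systems

A *test* is a function on $\mathbb R^d$ built from rational linear forms by sums, rational multiples, maxima and minima. A *switching system* consists of tests $g_1,\dots,g_k$ and a table of velocities $H:\{\pm1\}^k\to\mathbb Q^d$. A sign vector $s$ is *$\eta$-admissible* at $z$ if $s_jg_j(z)\ge-\eta$ for all $j$. An *$\eta$-path with drift $f$* is a Lipschitz path satisfying
$$\dot z\in f+\operatorname{conv}\{H(s):s\text{ is $\eta$-admissible at }z\}$$
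at almost every time at which $\|z\|>\eta$.

**Proposition 2 (Emulation).** *Given a switching system and $f\in\mathbb Q^d$, one can compute a subcritical network with rates and weights as in Theorem 1(c), and a linear map $Z:\mathbb R^N\to\mathbb R^d$, with the following property. There are $\varepsilon,C>0$ such that, for all $p\in I$, all $\eta\ge0$ and every $\eta$-trajectory $q$, from time $t_0=C\|q(0)\|$ onward:*

*(a) $\|q\|\le3\|Zq\|+C\eta$;*

*(b) with time measured in units of $1/(\varepsilon p)$, $Zq$ is a $C\eta$-path with drift $f/p$.*

*Moreover, each $z^0\in\mathbb Z^d$ equals $ZQ^0$ for some state $Q^0$ that is reachable from the empty state and for which $t_0=0$ works when $q(0)=Q^0$.*

### 3.2 Testing the Mixture Weight

Let $U$ be effectively open and put $\phi=\delta/p\in(0,1]$. Intersect the listed intervals with $(\delta/2,1)$ and map them by $p\mapsto\delta/p$. Let $\mathcal T$ be the set of all triples of positive integers $(c_1,c_2,c_3)$ for which $(c_1/c_3,c_2/c_3)$ is one of the resulting intervals. Then $\min(\phi c_3-c_1,\ c_2-\phi c_3)$ is at most $0$ on $\mathcal T$ if $p\notin U$. It is at least $1$ somewhere on $\mathcal T$ if $p\in U$, because $\mathcal T$ is closed under positive integer multiples.

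A *counter machine* has finitely many states and counters. Each state $s$ carries one of two instructions:

- increment $c_j$ and go to $s'$;
- if $c_j>0$, decrement it and go to $s'$, and otherwise go to $s''$.

These machines are universal [12]. So we can construct one that starts with zero counters, runs forever, and visits a state "report" with $(c_1,c_2,c_3)$ ranging exactly over $\mathcal T$.

Encode its configuration after $k$ steps as a vector $C_k$. The coordinates are the state indicators $x_s$, the counters $x_j=c_j$, and two further entries $x_\phi=\phi$ and $x_*=\phi c_3$. Note that $\|C_k\|\le2^k$.

Define a map $\Phi$ by summing the following contributions over all states $s$.

- For an increment, let $\alpha=x_s$. Add $\alpha$ to $x_j$ and send $\alpha$ to $s'$. If $j=3$, add $\min(\alpha,x_\phi)$ to $x_*$.
- For a decrement, let $\alpha=\min(x_s,x_j)$. Subtract $\alpha$ from $x_j$, send $\alpha$ to $s'$, and send $x_s-\alpha$ to $s''$. If $j=3$, subtract $\min(\alpha,x_\phi)$ from $x_*$.

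Each new state coordinate is the total sent to it, and $x_\phi$ is unchanged. The coordinates of $\Phi$ are tests that do not depend on $p$, and $\Phi(C_k)=C_{k+1}$. The test
$$g(x)=\min(x_{\rm report},\ x_*-x_1,\ x_2-x_*)-\tfrac12\sum_s x_s$$
satisfies
$$p\notin U\ \Rightarrow\ g(C_k)\le-\tfrac12\ \text{ for all }k,\qquad p\in U\ \Rightarrow\ g(C_{k_0})=\tfrac12\ \text{ for some }k_0. \tag{2}$$

Two devices run this machine in continuous time.

- Let $J$ be the counterclockwise quarter turn of the plane, and number the quadrants $0,1,2,3$ counterclockwise from the positive one. A *clock with gain $\beta$* has velocity $J^i(-1,\beta)$ in quadrant $i$. It moves from $J^i(a,0)$ to $J^{i+1}(\beta a,0)$ in time $a$.
- The instruction $v\Leftarrow F$ gives each coordinate of $v$ the velocity $100\operatorname{sgn}(F-v)$.

> **Algorithm 1 (a switching system).** The state is $z=(\omega,\nu,x,x',r,r',\sigma)$. It consists of an outer clock, an inner clock, two registers, a credit, a saved credit and a sensor. The *amplitude* is $b=|\omega_1|+|\omega_2|$. Unmentioned coordinates have velocity zero. The quadrant of $\omega$ selects the phase.
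>
> **0. Load.** $\omega$ has gain $1$. Set $\nu\Leftarrow(b/2,0)$, $x\Leftarrow\frac12(b\,e_{\rm start}+\sigma e_\phi)$, $x'\Leftarrow0$ and $r\Leftarrow r'$.
>
> **1. Run.** $\omega$ has gain $1$, and $\nu$ has gain $\frac12$. If $\nu$ is in quadrant $0$ or $2$, the *source* is $x$ and $x'\Leftarrow\Phi(x)/4$. Otherwise the source is $x'$ and $x\Leftarrow\Phi(x')/4$. If $g(\text{source})>0$, then $r$ has velocity $-1$.
>
> **2. Save.** $\omega$ has gain $1$. Set $r'\Leftarrow2\min(r^+,b)$.
>
> **3. Rescale.** $\omega$ has gain $2$ if $r>0$ and gain $\frac12$ if $r<0$. Set $\sigma\Leftarrow0$.
>
> **Override.** Any coordinate $v$ outside $\omega$ has velocity $-100$ if $v>20b$, and otherwise velocity $100$ if $v<-20b$.

We add the drift $\phi e_\sigma$, so that the sensor reads $\phi b$ at the end of Load. If $p\in U$, every turn of $\omega$ costs a fixed amount of the relative credit $r/b$, and once the credit is gone the system shrinks. If $p\notin U$, only noise costs credit, and these costs are summable.

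**Proposition 3 (Dichotomy).** *Consider Algorithm 1 with drift $\phi e_\sigma$.*

*(a) If $p\in U$, there is a $C$ such that every $0$-path vanishes at all times $t\ge C\|z(0)\|$.*

*(b) Let $p\in I\setminus U$ and $c>0$, and let $R$ be sufficiently large. Suppose $z$ starts with $\omega=(R,0)$, $r'=R$ and all other coordinates zero. If $z$ is a $c(t+R)^{2/3}$-path on $[0,t]$ for every $t$, then $\|z(t)\|\to\infty$.*

## 4 Examples

### 4.1 Stable Base Controllers

Each choice of $U$ below gives a network on which $K_1$ and $K_2$ are both stable.

1. Take $U=\varnothing$. Every mixture in $I$ is transient, including the uniform one at which the algorithm of [15] starts.
2. Take $U$ to be the complement of the middle-thirds Cantor set of $I$. The transient mixtures in $I$ form exactly that Cantor set.
3. Cover the rationals by intervals of total length below $\delta$. Every rational $p\in I$ is stable, yet a uniformly random $p\in[0,1]$ is transient with probability above $1-3\delta$.
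4. Let $\delta=\frac14$. List the interval of radius $2^{-n-5}$ around $p_n=\frac12+2^{-n-3}$ when the $n$th Turing machine halts. On this one fixed network, $\pi_{p_n}$ is stable exactly when that machine halts. So no algorithm decides which rational mixtures are stable.

### 4.2 Unstable Base Controllers

**Corollary 4.** *Given a subcritical network and two stationary controllers, neither of which is stable, it is undecidable whether some mixture of them is stable.*

*Proof.* Let $\delta=\frac13$. Given a Turing machine, run it and list $(0,1)$ if it halts. Build the network of Theorem 1 from this program. Place beside it the two-queue, one-server system of [15], with arrival rates $\frac13$. Extend $K_m$ so that it always serves the $m$th new queue.

The new queues are both positive recurrent exactly when $\frac13<p<\frac23$. Hence neither controller is stable, and no mixture is stable if the machine runs forever. If the machine halts, take $p=\frac12$. The original network and the two new queues are then three positive recurrent chains, so their joint laws are tight. The joint chain therefore has a positive recurrent class. This class contains the empty state, which is reachable from every state. ∎

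## 5 Conclusion

Throughput optimality of the base controllers puts no restriction on the fluid-stable mixtures away from the endpoints. A learner that mixes such controllers therefore cannot infer stability from theirs, and no general algorithm can decide it.

Our networks are large and use general scheduling constraints, and our converse concerns fluid stability. It remains to determine (a) whether the same behavior occurs on interference graphs or input-queued switches, and (b) which further sets arise when only positive recurrence is required.

## Appendix

We repeatedly use the following fact. If $\xi$ is Lipschitz and $\dot\xi\le-c<0$ at almost every time at which $\xi>a$, then
$$\xi(t)\le\max(\xi(0)-ct,\ a). \tag{3}$$
When $\xi$ is a maximum or minimum of finitely many Lipschitz functions, it suffices to check those attaining it. Constants denoted by $C$ or implied by $O(\cdot)$ do not depend on $\eta$ or on the path.

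### A Proof of Proposition 2

**Modes.** For $y=(y_0,\dots,y_d)$, put $z_i=y_i-y_0$ for $1\le i\le d$. Add the test
$$g_0=2\|z\|-y_0=\max_{1\le i\le d}\max(2y_i-3y_0,\ y_0-2y_i).$$
Write every test as a maximum of minima of linear forms in $y$, and let $\ell_1,\dots,\ell_m$ be all the forms used. A vector $s\in\{\pm1\}^m$ assigns a sign to each test through the same max-min formula, and so determines a velocity $H(s)$. If $s_j\ell_j(y)\ge-\eta$ for all $j$, then the assigned signs are $\eta$-admissible.

Take an integer $B\ge1$ with $\|H(s)\|+\|f\|\le B$ for all $s$. Let $c^s=9B/\delta$ if $s$ assigns $+$ to $g_0$, and $c^s=-3B$ otherwise. There is one *mode* for each $s$ and one extra mode $\circ$. Each mode has two vectors in $\mathbb Q^{d+1}$:
$$h^s=c^s\mathbf1+(0,H(s)+f),\qquad u^s=-\sum_js_j\ell_j,$$
$$h^\circ=-6B\mathbf1+(0,f),\qquad u^\circ=\mathbf1 .$$
Note that $h^s-h^\circ\ge\mathbf1$ coordinatewise. For each mode, solve
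$$a'+a''=2h,\qquad a'+wa''=u. \tag{4}$$
Let $E\ge1$ be an integer bounding all the $\|a'-a''\|$.

**The network.** For each $i\in\{0,\dots,d\}$ there are a *light* group and a *heavy* group of $n$ queues each. Controller $K_1$ gives weight $1$ to light queues and weight $w$ to heavy ones.

An *action* is a mode together with a shift $\tau\in\{E,-2E/\delta\}^{d+1}$. It assigns the number $v=a'_i+\tau_i$ to light group $i$ and the number $v=a''_i-\tau_i$ to heavy group $i$. Let $\Gamma$ be a common denominator of all these numbers. Choose an even $n>2\Gamma\max|v|$, and put $\varepsilon=\Gamma/n$.

A *full schedule* for an action contains any $n/2-\Gamma v$ queues from each group. This number lies strictly between $0$ and $n$. The set $\mathcal A$ consists of all full schedules and their subsets. Under a full schedule, the mean of a group has drift $\varepsilon v$.

To check subcriticality, use mode $\circ$ with a random shift of mean $(a''-a')/2$, and choose queues uniformly within each group. Each queue of index $i$ is then offered service at rate $\frac12-\varepsilon h_i^\circ>\frac12$.

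Let $y_i'$ and $y_i''$ be the light and heavy group means of $q$. Put $y=(y'+y'')/2$ and $Zq=z$. All these means are at least $-\eta$.

It suffices to check each derivative bound below for a single velocity of the form (1). Each $D^m$ there lies in a full schedule $S$ of the same weight. Hence $S$ takes longest queues in each group, and $S\setminus D^m$ consists of queues that are empty in $Q$. We call these omissions *waste*. Waste only increases the velocities of group means.

**Step 1: queues in a group equalize.** Within one group, with mean $\bar Q$,
$$\sum_j(Q_j-\bar Q)D_j^m\ \ge\ \sum_{j\in S}(Q_j-\bar Q)=\frac1n\sum_{j\in S,\,l\notin S}(Q_j-Q_l)\ \ge\ \frac{\max Q-\min Q}{n}.$$
So $\xi=(\sum_j(q_j-\bar q)^2)^{1/2}$ satisfies $\xi\dot\xi\le-n^{-3/2}\xi+O(\eta)$. By (3), after time $O(\|q(0)\|)$ each queue stays within $O(\eta)$ of its group mean.

From then on, the actions chosen by $K_1$ and $K_2$ minimize, up to $O(\eta)$, the respective expressions
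$$\langle a',y'\rangle+w\langle a'',y''\rangle+\langle\tau,y'-wy''\rangle,\qquad \langle a',y'\rangle+\langle a'',y''\rangle+\langle\tau,y'-y''\rangle. \tag{5}$$
The actions form a product set, so the mode and each $\tau_i$ are separately optimal up to $O(\eta)$.

**Step 2: paired groups equalize.** Suppose $y_i''-y_i'>C\eta$ with $C$ large. Both controllers choose $\tau_i=E$, and the heavy group has no waste. So $\dot y_i'-\dot y_i''\ge\varepsilon(2E-E)$.

Suppose instead that $y_i'-y_i''>C\eta$. Then $K_2$ chooses $\tau_i=-2E/\delta$, so the mean shift is at most $pE-2E(1-p)/\delta\le-E$. The light group has no waste, so $\dot y_i'-\dot y_i''\le-\varepsilon E$.

By (3), $\|y'-y''\|=O(\eta)$ after a further time $O(\|q(0)\|)$.

By (4), the mode terms in (5) are now $\langle u,y\rangle+O(\eta)$ and $2\langle h,y\rangle+O(\eta)$. We have $\min_s\langle u^s,y\rangle=-\sum_j|\ell_j(y)|\le0$ and $\langle u^\circ,y\rangle\ge\|y\|-O(\eta)$. Also $\langle h^s-h^\circ,y\rangle\ge\|y\|-O(\eta)$. Therefore, whenever $\|y\|>C\eta$:

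- $K_2$ chooses mode $\circ$;
- $K_1$ chooses a mode $s$ with $s_j\ell_j(y)\ge-O(\eta)$ for all $j$.

Apart from waste, this gives
$$\dot z=\varepsilon\,(pH(s)+f),\qquad \dot y_0=\varepsilon\,(pc^s-6B(1-p)). \tag{6}$$
Here $\|\dot z\|\le\varepsilon B$. Also $\dot y_0\ge3\varepsilon B$ if $s$ assigns $+$ to $g_0$, and $\dot y_0\le-3\varepsilon B$ otherwise.

**Step 3: $y_0$ follows $2\|z\|$.** If $|g_0|>C\eta$ with $C$ large, then $\|y\|$ is large enough for (6) to apply.

Suppose $g_0>C\eta$. Without waste, a form attaining $g_0$ has derivative at most $-\varepsilon B$. The coordinate with a positive coefficient in that form exceeds a large multiple of $\eta$, so it has no waste. Waste in the other coordinate only lowers the derivative.

Suppose $g_0<-C\eta$. Then every $y_i\ge y_0/2>C\eta/2$. There is no waste, and $\dot g_0\ge\varepsilon B$.

By (3), $y_0=2\|z\|+O(\eta)$ after a further time $O(\|q(0)\|)$. From then on, every queue lies between $\|z\|-O(\eta)$ and $3\|z\|+O(\eta)$, which proves (a). When $\|z\|>C\eta$ there is no waste, and (6) proves (b).

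**Initial states.** Given $z^0$, put $y_0=2\|z^0\|$ and $y_i=y_0+z_i^0$. Let $Q^0$ have $y_i$ packets in every queue of index $i$. The quantities controlled in Steps 1–3 all start at zero, so $t_0=0$ works.

To reach $Q^0$ from the empty state, choose arrivals that replace every departure and add one packet to each unserved queue below its target. A shortest queue in each group is unserved in every slot. So $Q^0$ is reached in finitely many slots with positive probability. ∎

### B Proof of Proposition 3

**Clocks.** Suppose a clock with gains in $[\frac12,2]$ starts within $O(\eta)$ of $(a,0)$, where $a>0$ and $a/\eta$ is large. While its first coordinate exceeds $\eta$, its admissible velocities have the form $(-1,\beta)$ or $(\beta,1)$. Its second coordinate therefore exceeds $\eta$ after time $O(\eta)$. Only quadrant $0$ is then admissible, until the first coordinate falls to $\eta$. After that the velocities have the form $(-1,\beta)$ or $(-\beta,-1)$, and the next axis is reached within time $2\eta$.

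By rotation, every such traversal takes time $a+O(\eta)$, and the quadrant is unambiguous outside two *windows* of length $O(\eta)$ at its ends. The new amplitude is $\beta a+O(\eta)$, where $\beta$ is the average gain. Every coordinate changes by $O(\eta)$ during a window.

**Tidy and ready states.** Call a state *tidy* if $|v|\le20b+\eta$ for every coordinate $v$ outside $\omega$. Since $|\dot b|\le3$, the override makes $\max_v|v|-20b$ fall at rate at least $39$ while it exceeds $\eta$. By (3), every path is tidy after time $\|z(0)\|$, and a tidy path stays tidy.

Call a tidy state *ready* if $\omega=(b,0)$ with $b>0$, $|\sigma|\le3\eta$ and $|r'|\le5b$.

**Lemma 5 (One round).** *There is a $\kappa\in(0,1)$ with the following property. Start an $\eta$-path in a ready state with amplitude $b$ and saved credit $r'$, where $\eta/b$ is sufficiently small. The path is ready again after time $4b+O(\eta)$, and its amplitude stays in $[b/2-O(\eta),\,2b+O(\eta)]$ meanwhile. Let $r_*$ be the credit at the end of Run, and let hats denote values at the end of the round. Then:*

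*(i) $\hat r'=2\min(r_*^+,b)+O(\eta)$;*

*(ii) $\hat b=2b+O(\eta)$ if $r_*>C\eta$, and $\hat b=b/2+O(\eta)$ if $r_*<-C\eta$;*

*(iii) if $p\in U$ and $\eta=0$, then $r_*\le r'-2^{-k_0-1}b$;*

*(iv) if $p\notin U$ and $\eta>0$, then $r_*=r'+O(b^{1-\kappa}\eta^\kappa)$.*

*Proof.* The claims about duration and amplitude follow from the clock estimate.

Suppose $v\Leftarrow F$ is in force, with $|F|\le6b$ and $|\dot F|\le1$. Then $|v-F|$ falls at rate at least $98$ until it is at most $\eta$. The override, if it acts, gives the same velocity. So Load ends with
$$\sigma=\phi b,\qquad\nu=(b/2,0),\qquad x=\tfrac b2C_0,\qquad x'=0,\qquad r=r',$$
each up to $O(\eta)$. For the rest of the round, $|r|$ and $|r'|$ are at most $6b+O(\eta)$, so the override does not affect them.

During Save and Rescale, $r$ is constant outside the windows. This proves (i) and (ii), and (i) gives $|\hat r'|\le5\hat b$. Rescale brings $|\sigma|$ to at most $\eta$, and its final window adds at most $2\eta$. So the final state is ready.

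It remains to analyze Run. Let $L\ge2$ be a Lipschitz constant for $\Phi/4$ and for $g$. Put $X_k=\frac b24^{-k}C_k$, so that $X_{k+1}=\Phi(X_k)/4$ and $\|X_k\|\le2^{-k-1}b$. Call the successive traversals of the inner clock steps $0,1,2,\dots$.

We claim that for a large constant $\Lambda>4L$ and every $k$ with $\Lambda^{k+1}\eta\le b$:

- step $k$ starts at time $(1-2^{-k})b+O((k+1)\eta)$ within Run;
- its initial amplitude and its duration are $2^{-k-1}b+O(\eta)$;
- its source is $X_k+O(L^k\eta)$ throughout the step.

We argue by induction. For large $\Lambda$, the condition on $k$ makes $L^{k+1}\eta$ an arbitrarily small fraction of $4^{-k}b$. So the clock estimate applies to step $k$, the step ends before the final window of Run, and no override acts on $\nu$, $x$ or $x'$.

Outside the windows of step $k$, the source is constant. The other register starts near $X_{k-1}$, or near $0$ if $k=0$, and hence within $2^{1-k}b$ of its target. It has time at least $2^{-k-2}b$ to move, so it comes within $\eta$ of the target. The amplitude errors therefore satisfy $e_{k+1}\le e_k/2+O(\eta)$, and the register errors satisfy $e_{k+1}\le Le_k+O(\eta)$. The implied constants do not depend on $k$ or $\Lambda$. Solving these recursions and summing the durations proves the claim.

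If $p\in U$ and $\eta=0$, then $r$ does not increase during Run. By (2), it falls at unit rate throughout step $k_0$. This proves (iii).

If $p\notin U$ and $\eta>0$, put $m=\lfloor\log_\Lambda(b/\eta)\rfloor$. In each step $k<m$, (2) gives
$$g(\text{source})\le-4^{-k-1}b+O(L^{k+1}\eta)<-\eta .$$
So $r$ can move only in windows or after step $m-1$. These periods have total length $2^{-m}b+O(m\eta)=O(2^{-m}b)$. This proves (iv) with $\kappa=\log_\Lambda2$. ∎

**Proof of (a).** Take $\eta=0$, and start from a tidy state of amplitude $b_0>0$. Within two turns, the outer clock completes a full Save followed by a full Rescale. The target of $r'$ in Save lies in $[0,2b]$, so $r'$ enters that interval and stays there during Save. Rescale sets $\sigma$ to $0$ and at worst halves $b$. We therefore reach a ready state with time and amplitude $O(b_0)$.

Now track $\rho=r'/b$ at the start of each round. Initially $\rho\le5$. By Lemma 5:

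- a round with $r_*>0$ leaves $\rho$ positive and lowers it by at least $2^{-k_0-1}$;
- a round with $r_*\le0$ sets $\rho$ to $0$;
- once $\rho=0$, every round has $r_*<0$ and halves $b$.

So all but boundedly many rounds halve the amplitude. It follows that $b$ reaches $0$ within time $Cb_0$ and is at most $Cb_0$ until then.

The amplitude cannot leave $0$. Indeed, suppose $b(t)>0$ at some later time. Apply the last bound from starting times that decrease to the last zero before $t$. This gives $b(t)=0$, a contradiction. In a tidy state, $b=0$ means $z=0$. Every path is tidy by time $\|z(0)\|$, with amplitude $O(\|z(0)\|)$, so (a) follows.

**Proof of (b).** We show by induction that round $j$ starts in a ready state at a time $t_j\le10b_j$, with
$$b_j\ge(3/2)^jR,\qquad|\rho_j-1|\le C\sum_{i<j}b_i^{-\kappa/3}\le\tfrac12 .$$
This holds for $j=0$. Up to time $15b_j$, the path is an $\eta_j$-path with $\eta_j=c(16b_j)^{2/3}$. For large $R$, Lemma 5 applies and gives $r_*\ge b_j/3$. It then gives
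$$t_{j+1}\le t_j+5b_j,\qquad b_{j+1}=2b_j+O(b_j^{2/3}),\qquad\rho_{j+1}=\min(\rho_j,1)+O(b_j^{-\kappa/3}).$$
Since $\sum_ib_i^{-\kappa/3}=O(R^{-\kappa/3})$, the induction closes. The amplitude is at least $b_j/3$ throughout round $j$, so $\|z(t)\|\to\infty$. ∎

### C Proof of Theorem 1

**Compactness.** Let $q_n$ be $\eta_n$-trajectories for $p_n$ on $[0,T]$ with bounded initial values, where $\eta_n\to0$ and $p_n\to p$. All speeds are at most $1$, so a subsequence converges uniformly to some $q\ge0$. Fix $t$. Every schedule that is optimal at a point close enough to $q(t)$ is optimal at $q(t)$. Hence the difference quotients of $q$ near $t$ lie in $G_p^0(q(t))$, and $q$ is a $0$-trajectory.

**Noise.** Let
$$M(t)=\sum_{i<t}\big(Q(i+1)-\mathbb E[Q(i+1)\mid Q(i)]\big),$$
and let $q$ be the linear interpolation of $Q-M$. The vector of actual departures under $K_m$ belongs to $\mathcal A_m(Q)$. So on $[0,t]$, $q$ is an $\eta$-trajectory with $\eta=1+\max_{i\le t}\|M(i)\|$. Azuma's inequality gives, uniformly in the initial state,
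$$\mathbb P\big(\|M(t)\|>(t+R)^{2/3}\text{ for some }t\big)\le2N\sum_{t\ge1}e^{-(t+R)^{1/3}/8}\to0\quad\text{as }R\to\infty. \tag{7}$$

**Fluid stability implies stability.** This is the standard argument of [6]. Let $T$ be an integer draining time, and let $\|Q(0)\|=R$. Outside the event in (7), $q(Rt)/R$ is an $O(R^{-1/3})$-trajectory on $[0,T]$. Compactness and the bound $\|Q(TR)\|\le(1+T)R$ give $\mathbb E\|Q(TR)\|\le R/2$ for all large $R$.

Thus, outside a finite set, $V=2T\|Q\|$ falls in expectation by at least the number of elapsed slots, which is $T\|Q\|$. By the state-dependent Foster criterion [11], that finite set is reached in finite expected time. Jumps are bounded and the empty state is reachable from every state, so it is positive recurrent. In particular, **(c) implies (b)**.

**(a) implies (c).** Apply Proposition 2 to Algorithm 1 with $f=\delta e_\sigma$, so that $f/p=\phi e_\sigma$. Every step of this construction is computable and independent of $p$.

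If $p\in U$, Propositions 2 and 3(a) with $\eta=0$ give fluid stability.

If $p\in I\setminus U$, let $R$ be a large integer. Start from the state $Q^0$ that corresponds to the initial condition of Proposition 3(b). By (7), with positive probability $\|M(t)\|\le(t+R)^{2/3}$ for all $t$. On that event, Proposition 2 shows that $Zq$, after the time change, satisfies the hypothesis of Proposition 3(b) with $c$ independent of $R$. In the proof of that proposition, the amplitude in round $j$ is at least $b_j/3$, while $\|M\|=O(b_j^{2/3})$. So $\|Q(t)\|\to\infty$ on this event. Since $Q^0$ is reachable from the empty state, $\pi_p$ is transient.

**(b) implies (a).** For positive integers $T,n$ and a closed rational interval $I'\subseteq[0,1]$, let $P(T,n,I')$ be the following statement:

> For every $p\in I'$, every sequence $q_0,\dots,q_{nT}$ with $\|q_0\|\le1$ and $n(q_{i+1}-q_i)\in G_p^{1/n}(q_i)$ satisfies $\|q_{nT}\|\le\frac12$.

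This is a first-order sentence over the ordered field of reals, so it is decidable [13]. List the interior of $I'$ whenever $P(T,n,I')$ is true for some $T$ and $n$.

Suppose $P(T,n,I')$ holds and $p\in I'$. Sampling a $0$-trajectory at multiples of $1/n$ gives a sequence satisfying the displayed inclusion. By scaling, $\|q(0)\|\le R$ implies $\|q(TR)\|\le R/2$ for every $R>0$. Iterating gives $q(2TR)=0$ for every such $R$, so $\pi_p$ is fluid stable.

Conversely, let $p\in I$ be fluid stable with integer draining time $T$. Let $I_n$ be closed rational neighborhoods shrinking to $p$. Suppose $P(T,n,I_n)$ fails for every $n$. The linear interpolations of the counterexamples are $(2/n)$-trajectories with parameters tending to $p$. Compactness gives a $0$-trajectory with $\|q(0)\|\le1$ and $\|q(T)\|\ge\frac12$, a contradiction. So the listed intervals cover exactly the fluid-stable points of $I$. ∎
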